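# STRONG POINTWISE CONSISTENCY OF CROSS-VALIDATED KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validation selects a bandwidth by estimating an integrated error. We ask whether the resulting kernel regression estimate also converges at almost every point when no bounds are imposed on the bandwidth. For bounded responses and the usual compactly supported kernels it does, with probability one, whenever the design has a density and the response is not a function of the design. No smoothness is required. The reason is an integral test which the cross-validated bandwidth $H_n$ satisfies automatically, although no growth rate of $nH_n^d$ can be guaranteed. Without a density the assertion fails, even in probability and for a continuous regression function.

*Key words and phrases:* Almost everywhere convergence, bandwidth selection, cross-validation, integral test, kernel regression.

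## 1. Introduction

### 1.1 *Kernel regression estimation*

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $\mathbb R^d\times[-L,L]$. Write $\mu$ for the law of $X$, and put $m(x)=\mathbf E\{Y\mid X=x\}$ and $\sigma^2(x)=\mathrm{Var}\{Y\mid X=x\}$. The kernel estimate of $m$ with bandwidth $h>0$ is

$$m_n^{(h)}(x)=\frac{\sum_{i=1}^nK_h(x-X_i)Y_i}{\sum_{i=1}^nK_h(x-X_i)},\qquad K_h(u)=K(u/h),$$

where $0/0=0$. Throughout,

$$K(u)=(1-\|u\|^a)^s\,I_{\{\|u\|\le1\}}\qquad(a\ge1,\ s\ge0,\ 0^0=1).$$

This covers the window, triangular, Epanechnikov, biweight, triweight and tricube kernels.

### 1.2 *Pointwise consistency*

An estimate $m_n$ is **strongly pointwise consistent** if $m_n(x)\to m(x)$ a.s. for $\mu$-almost all $x$. For deterministic bandwidths with

$$h_n\to0,\qquad nh_n^d/\log n\to\infty,\tag{1.1}$$

kernel estimates have this property for every $\mu$; see Devroye (1981) and Greblicki *et al.* (1984).

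Kohler *et al.* (2003), in the proof of their Theorem 2.1, obtain the same conclusion for every data-dependent bandwidth lying between two sequences that satisfy (1.1). Under regularity conditions, Einmahl and Mason (2005) give rates that hold uniformly in such bandwidths. Dony and Einmahl (2009) show that at a fixed point $\log n$ can be replaced by $\log\log n$. All these results need a lower bound on the bandwidth.

### 1.3 *Cross-validated kernel estimates*

Let $m_{n,i}^{(h)}$ be the estimate computed without the $i$-th observation, and set

$$CV_n(h)=\frac1n\sum_{i=1}^n(m_{n,i}^{(h)}(X_i)-Y_i)^2 .$$

Take nonempty sets of candidate bandwidths with

$$\mathcal Q_2\subset\mathcal Q_3\subset\dots\subset(0,\infty),\qquad\inf\bigcup_n\mathcal Q_n=0.\tag{1.2}$$

Examples are $\mathcal Q_n=(0,\infty)$ and growing finite grids. A *cross-validated bandwidth* is any random variable $H_n\in\mathcal Q_n$ with $CV_n(H_n)\le\inf_{\mathcal Q_n}CV_n+1/n$.

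The theory of $m_n^{(H_n)}$ mostly concerns averaged errors. Wong (1983) treats an equispaced design. Härdle and Marron (1985) prove asymptotic optimality for smooth models and a restricted range of bandwidths. Theorem 2.2 of Kohler *et al.* (2003) gives strong $L_2$ consistency for every $\mu$ and for grids of polynomial size. Convergence in probability at a point is studied by Collomb *et al.* (1985) for the window estimate.

Thus the first theorem of Kohler *et al.* (2003) restricts the bandwidth and yields pointwise convergence, while the second lets cross-validation range freely and yields $L_2$ convergence only. This raises a question which seems not to have been considered. *Does cross-validation by itself keep the bandwidth large enough for strong pointwise consistency?*

Smoothness of $m$ forces $nH_n^d$ to grow quickly, so the question is about arbitrary regression functions. For these the $L_2$ error may tend to zero arbitrarily slowly (Györfi *et al.* (2002), Chapter 3). We show that the answer is yes for noisy data with a design density, and no in general.

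### 1.4 *Notation*

$B(x,r)$ is the closed ball with center $x$ and radius $r$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$. Put $\kappa=(1-2^{-a})^s$. For $x$ in the support of $\mu$ let

$$p_h(x)=\int K_h(x-z)\mu(dz),\qquad M_h(x)=\frac1{p_h(x)}\int K_h(x-z)m(z)\mu(dz).$$

Then $0<\kappa\mu(B(x,h/2))\le p_h(x)\le\mu(B(x,h))$. Further,

$$\Delta_n(h)=\mathbf E\|m_n^{(h)}-m\|_2^2,\qquad\Delta_\infty(h)=\|M_h-m\|_2^2,\qquad\lambda(n,h)=n\min\{1,h^d\}.$$

The letter $c$ stands for positive constants that depend only on $d$, $K$ and $L$. Constants $C,C_1,C_2$ may also depend on the distribution.

### 1.5 *Outline*

Section 2 contains three theorems, whose proofs occupy Sections 3, 4 and 5. The known results that we use are collected in the Appendix.

## 2. Main results

**THEOREM 2.1.** *Assume that $X$ has a density and that $\mathbf E\sigma^2(X)>0$. Then, under* (1.2),

$$m_n^{(H_n)}(x)\to m(x)\quad(n\to\infty)\qquad\text{a.s. for }\mu\text{-almost all }x.$$

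The proof shows that cross-validation can undersmooth severely, but only rarely. It chooses a bandwidth of large variance only in exchange for a comparable reduction of the bias. Up to small errors, these reductions are squared increments of a bounded martingale, so there cannot be many large ones. The errors come from the mass that $\mu$ places near the boundaries of the windows, and a geometric lemma controls them.

The next theorem makes "rarely" precise.

**THEOREM 2.2.** *Assume the conditions of Theorem 2.1 and $\|m\|_2>0$.*

a) *For $\tau=7$,*

$$\sum_{l=1}^\infty\ \max_{2^l\le n<2^{l+1}}\ (nH_n^d)^{-\tau}<\infty\quad\text{a.s.}\tag{2.1}$$

b) *If the density vanishes outside $[0,1]^d$ and is bounded away from zero on $[0,1]^d$, then* (2.1) *holds for $\tau=1$.*

c) *Part* b) *is best possible. Let $\mathcal Q_n=(0,\infty)$, let $t_j>0$ satisfy $\sum_j1/t_j<\infty$, and let $N_j\in\mathbb N$ be arbitrary. Then there are a distribution as in* b)*, with $X$ uniform, and integers $n_j\ge N_j$ with $n_{j+1}\ge2n_j$, such that a.s. $n_jH_{n_j}^d\le t_j$ for all large $j$.*

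In contrast to $L_2$ consistency, pointwise consistency of the cross-validated estimate is not distribution-free.

**THEOREM 2.3.** *Let $d=1$ and $\mathcal Q_n=(0,\infty)$. There are a distribution $\mu$ on $[0,5]$, a continuous function $m$ and a set $V$ with $\mu(V)>0$ such that the following holds for $Y=m(X)+\xi$, where $\xi$ is a symmetric random sign independent of $X$. For every $x\in V$ one has $m(x)=1$, whereas $m_n^{(H_n)}(x)\to0$ a.s. along a deterministic subsequence depending on $x$.*

*The same holds for suitable finite sets $\mathcal Q_n$ satisfying* (1.2) *and $|\mathcal Q_n|=O(n)$.*

*Remark 1.* By Theorem 2.2c), for every sequence $\varphi(n)\to\infty$ there is a distribution with $\liminf nH_n^d/\varphi(n)=0$ a.s. Hence Theorem 2.1 cannot be obtained by checking the hypotheses of the results in Subsection 1.2. On the other hand, part b) and Kronecker's lemma show that in the setting of b), a.s., $nH_n^d/\log n\to\infty$ along a set of integers of logarithmic density one. In this sense cross-validation supplies the logarithmic factor in (1.1) by itself.

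*Remark 2.* With the finite sets of Theorem 2.3 and exact minimization, the estimate is strongly $L_2$ consistent by Theorem 2.2 of Kohler *et al.* (2003). So that theorem has no pointwise version, even for nested grids. The example uses the convention $0/0=0$, which is also the convention there.

*Remark 3.* We do not claim that $\tau=7$ is optimal for general densities. Noiseless data, unbounded responses and kernels of unbounded support are not treated here.

## 3. Proof of Theorem 2.1

We need five lemmas. The first four hold for every $\mu$.

**LEMMA 3.1.** *For $x$ in the support of $\mu$ and $p=p_h(x)$,*

$$\mathbf E|m_n^{(h)}(x)-M_h(x)|^2\le\frac{16L^2}{np},\qquad|\mathbf Em_n^{(h)}(x)-M_h(x)|\le\frac{4L}{np},\tag{3.1}$$

$$\mathrm{Var}\,m_n^{(h)}(x)\ge\frac{n}{(1+np)^2}\int K_h(x-z)^2\sigma^2(z)\mu(dz).\tag{3.2}$$

PROOF OF LEMMA 3.1. Put $K_i=K_h(x-X_i)$, $D=\sum_iK_i$ and $U=m_n^{(h)}(x)-M_h(x)$. The variable $UD=\sum_iK_i(Y_i-M_h(x))$ has mean zero and variance at most $4L^2np$. Moreover $|U|\le2L$, $\mathbf ED=np$ and $\mathrm{Var}\,D\le np$. The identity

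$$U=\frac{UD}{np}+U\Big(1-\frac D{np}\Big)$$

gives the first bound in (3.1), and then the second by the Cauchy–Schwarz inequality.

Conditioning on $X_1,\dots,X_n$ shows that the variance is at least $n\mathbf E\{K_1^2\sigma^2(X_1)/D^2\}$. Now (3.2) follows from $D\le1+\sum_{i\ge2}K_i$ and Jensen's inequality. □

Next we replace $H_n$ by the deterministic set of nearly optimal bandwidths

$$\mathcal H_n=\Big\{h\in\mathcal Q_n:\Delta_n(h)\le\inf_{\mathcal Q_n}\Delta_n+n^{-1/4}\Big\}.$$

We also put $\mathcal E(h)=\iint K_h(x-z)(m(x)-m(z))^2\mu(dx)\mu(dz)$.

**LEMMA 3.2.** a) *With probability one, $H_n\in\mathcal H_n$ for all large $n$.*

b) $\sup_{h\in\mathcal H_n}\Delta_n(h)\to0$.

c) $\sup_{h\in\mathcal H_n}|M_h(x)-m(x)|\to0$ *for $\mu$-almost all $x$.*

d) *If $\mathcal E(h)>0$ for all $h>0$, then $\sup\mathcal H_n\to0$.*

PROOF OF LEMMA 3.2. a) We add a bracketing step to the argument of Kohler *et al.* (2003). For $j\ne i$ let

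$$\omega_{ij}(h)=\frac{K_h(X_i-X_j)}{\max_{k\ne i}K_h(X_i-X_k)}\in[0,1].$$

This is nondecreasing in $h$, because $(h^a-R^a)/(h^a-r^a)$ is nondecreasing in $h>R$ when $r\le R$. We have

$$m_{n,i}^{(h)}(X_i)=\frac{\sum_{j\ne i}\omega_{ij}(h)Y_j}{\max\{1,\sum_{j\ne i}\omega_{ij}(h)\}}.$$

Hence the nondecreasing function $\Omega=n^{-1}\sum_{i\ne j}\omega_{ij}$, with values in $[0,n)$, satisfies

$$|CV_n(h)-CV_n(h')|\le8L^2|\Omega(h)-\Omega(h')|.$$

Divide $(0,\infty)$ into the at most $n^2$ intervals on which $\lfloor n\mathbf E\Omega(h)\rfloor$ is constant. On each such interval $J$, monotone convergence gives

$$\mathbf E\sup_JCV_n-\mathbf E\inf_JCV_n\le8L^2/n.$$

The supremum and infimum are measurable, since $CV_n$ is continuous from one side. By Lemma A.2 each changes by at most $c/n$ when one observation is changed. Lemma A.4a), a union bound and the Borel–Cantelli lemma give

$$\sup_{h>0}|CV_n(h)-\mathbf ECV_n(h)|=O(n^{-1/3})\quad\text{a.s.}$$

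By Lemma A.2 again, $\Delta_n(H_n)\le\inf_{\mathcal Q_n}\Delta_n+O(n^{-1/3})$ a.s.

b) For fixed $h$, (3.1) and dominated convergence give $\Delta_n(h)\to\Delta_\infty(h)$. By Lemma A.3, $\Delta_\infty(h)\to0$ as $h\to0$. Now use (1.2).

c), d) Let $Z$ be the set of all $h>0$ such that $\mathcal H_n$ meets $[h,\infty)$ for infinitely many $n$. For $h\in Z$ take $n_i\to\infty$ and $h_i\in\mathcal H_{n_i}$ with $h_i\ge h$. Since $p_{h_i}\ge p_h$, part b) and (3.1) imply $\Delta_\infty(h_i)\to0$. By symmetry of $K$,

$$\mathcal E(h)\le\mathcal E(h_i)=2\int m\,(m-M_{h_i})\,p_{h_i}\,d\mu\to0.$$

So $\mathcal E$ vanishes on $Z$, which proves d). It also follows that, for $\mu$-almost all $x$, $M_h(x)=m(x)$ for all $h\in Z$.

There are three cases. If $Z$ is empty, c) follows from Lemma A.3. If $Z=(0,h^*)$ with $h^*\le\infty$, then $\mathcal H_n\subset Z$ for large $n$. If $Z=(0,h^*]$, then $\limsup_n\sup\mathcal H_n\le h^*$, and c) follows because $M_h(x)$ is right-continuous in $h$. □

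The third lemma says that thin spherical shells cannot carry much mass at many scales. Let $S(x,h,w)=\{z:|\,\|z-x\|-h\,|\le w\}$ and

$$\rho_{h,w}(x)=\min\Big\{1,\frac{\mu(S(x,h,w))}{\mu(B(x,h/2))}\Big\}.$$

This principle is due to Hochman (2010), who proved it for arbitrary norms and point-dependent radii. His statement requires each radius, in units of $w$, to be at least the square of the next smaller one. That is too sparse for our purpose, so we prove a Euclidean version for geometrically spaced radii.

**LEMMA 3.3.** *If $h_{k+1}\le h_k/8$ for $1\le k<T$ and $0<w\le h_T/8$, then*

$$\sum_{k=1}^T\|\rho_{h_k,w}\|_1\le cT^{3/4}.$$

PROOF OF LEMMA 3.3. Cover $\mathbb R^d$ by at most $c$ cones, in each of which any two nonzero vectors form an angle of at most $\pi/6$. For one such cone $\Gamma$ put

$$S_k(x)=S(x,h_k,w)\cap(x+\Gamma),\qquad f_k^\Gamma(x)=\frac{\mu(S_k(x))}{\mu(B(x,4h_k))}\le1.$$

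Let $j<k$, $y\in S_j(x)$ and $z\in S_k(x)$. The distances $R=\|y-x\|$ and $r=\|z-x\|$ satisfy $r\le R/2$, so

$$(R-r)^2\le\|y-z\|^2\le R^2+r^2-\sqrt3\,Rr\le(R-r/2)^2.$$

Therefore

$$h_j-\|y-z\|\in[r/2-w,\ r+w]\subset J_k:=[5h_k/16,\ 5h_k/4].$$

Furthermore $B(z,h_j)\subset B(x,4h_j)$ and $x\in B(z,2h_k)\subset B(x,4h_k)$. Write $\int f_j^\Gamma f_k^\Gamma d\mu$ as a triple integral over $(x,y,z)$ and integrate over $x$ first. This gives

$$\int f_j^\Gamma f_k^\Gamma\,d\mu\le\int\frac{\mu\{y:h_j-\|y-z\|\in J_k\}}{\mu(B(z,h_j))}\,\mu(dz).$$

The intervals $J_k$ are disjoint subsets of $(0,\infty)$. For fixed $j$, the right-hand sides therefore sum over $k>j$ to at most one. Thus $\|\sum_kf_k^\Gamma\|_2^2\le3T$, and so $\sum_\Gamma\sum_k\|f_k^\Gamma\|_1\le c\sqrt T$.

Finally, $\min\{1,t\}\le\sqrt t$, the Cauchy–Schwarz inequality and Lemma A.1 yield

$$\|\rho_{h_k,w}\|_1^2\le\sum_\Gamma\|f_k^\Gamma\|_1\int\frac{\mu(B(x,4h_k))}{\mu(B(x,h_k/2))}\mu(dx)\le c\sum_\Gamma\|f_k^\Gamma\|_1.$$

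Sum over $k$ and apply the Cauchy–Schwarz inequality once more. □

When the shells are light, the estimate cannot follow the fine structure of $m$, whatever the sample size.

**LEMMA 3.4.** *Let $0<\eta\le1/2$ and $0<w\le h/8$. Let $\mathcal F$ be a partition of $\mathbb R^d$ into cubes of diameter at most $\eta w$, and let $\mathcal G$ be a coarser partition. Denote by $g$ and $\bar g$ the conditional expectations of $m$ under $\mu$ given $\mathcal F$ and $\mathcal G$, respectively. Let $\beta$ be the $\mu$-measure of the set of $x$ for which $B(x,h)$ is not contained in a cell of $\mathcal G$. Then for every $n$*

$$\Big|\Delta_n(h)-\|m-g\|_2^2-\mathbf E\|m_n^{(h)}-g\|_2^2\Big|\le c(\eta+\|\rho_{h,w}\|_1),\tag{3.3}$$

$$\|M_h-g\|_1\le c(\eta+\|\rho_{h,w}\|_1+\|g-\bar g\|_1+\beta).\tag{3.4}$$

PROOF OF LEMMA 3.4. On $[0,1)$ the function $1-t^a$ decreases, while $(1-t^a)/(1-t)$ does not decrease. Hence $K_h(u')/K_h(u)\in[(1-\eta)^s,(1+\eta)^s]$ whenever $\|u\|<h-w$ and $\|u-u'\|\le\eta w$. Consequently, for all $u,u'$ with $\|u-u'\|\le\eta w$,

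$$|K_h(u)-K_h(u')|\le c\eta K_h(u)+I_{S(0,h,w)}(u).\tag{3.5}$$

Let $\|x-x'\|\le\eta w$. Let $N$ and $N_0$ count the sample points in the disjoint sets $S(x,h,w)$ and $B(x,h/2)$, and put $D=\sum_iK_h(x-X_i)\ge\kappa N_0$. Then

$$D\,(m_n^{(h)}(x)-m_n^{(h)}(x'))=\sum_i(K_h(x-X_i)-K_h(x'-X_i))(Y_i-m_n^{(h)}(x')).$$

By (3.5) the right-hand side is at most $2L(c\eta D+N)$ in absolute value. If $D=N=0$, both estimates vanish. Their difference never exceeds $2L$, so in all cases

$$|m_n^{(h)}(x)-m_n^{(h)}(x')|\le c\Big(\eta+\min\Big\{1,\frac N{1+N_0}\Big\}\Big).$$

A binomial $(n-1,q)$ variable $N'$ satisfies $\mathbf E\{1/(1+N')\}\le1/(nq)$. Hence $\mathbf E\{N/(1+N_0)\}\le\mu(S(x,h,w))/\mu(B(x,h/2))$.

It follows that the function $\psi=\mathbf Em_n^{(h)}$ differs at $x$ by at most $c(\eta+\rho_{h,w}(x))$ from its conditional expectation $\psi_{\mathcal F}$ given $\mathcal F$. The left-hand side of (3.3) equals $2|\int(\psi-\psi_{\mathcal F})(m-g)\,d\mu|$. This proves (3.3).

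For (3.4), write $Pf(x)=p_h(x)^{-1}\int K_h(x-z)f(z)\mu(dz)$, so that

$$M_h-g=P(m-g)+P(g-\bar g)+(P\bar g-\bar g)+(\bar g-g).$$

Since $m-g$ has mean zero on each cell of $\mathcal F$ and is bounded by $2L$, (3.5) gives $|P(m-g)|\le c(\eta+\rho_{h,w})$. By Lemma A.1, $\|P(g-\bar g)\|_1\le c\|g-\bar g\|_1$. The third term vanishes outside a set of measure $\beta$. □

From now on we assume the conditions of Theorem 2.1. By Lebesgue's differentiation theorem, for $\mu$-almost every $x$ there is $C(x)<\infty$ such that

$$\lambda(n,h)/C(x)\le np_h(x)\le n\mu(B(x,h))\le C(x)\lambda(n,h)\qquad(n\ge1,\ h>0).\tag{3.6}$$

The same theorem, applied to the integral in (3.2), gives a set $G$ with $\mu(G)>0$ and a constant $C_1$ such that, for $x\in G$ and all $n,h$,

$$C(x)\le C_1,\qquad\mathrm{Var}\,m_n^{(h)}(x)\ge\frac1{C_1}\min\Big\{\lambda(n,h),\frac1{\lambda(n,h)}\Big\}.\tag{3.7}$$

Consider the numbers $\lambda(n,h)$ with $2^l\le n<2^{l+1}$ and $h\in\mathcal H_n$. Let $\lambda_l$ be the infimum of those that are at least one, and let $\lambda_l'$ be the supremum of those that are less than one. Here $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

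**LEMMA 3.5.** a) *For $\Lambda\ge2$ we have $\#\{l:\lambda_l<\Lambda\}\le C\Lambda^6\log\Lambda$. In particular $\sum_l\lambda_l^{-7}<\infty$.*

b) $\sum_l\lambda_l'<\infty$. *If $\|m\|_2>0$, then $\lambda'_l=0$ for all large $l$.*

PROOF OF LEMMA 3.5. a) Put $\eta=\gamma/\Lambda$, where $\gamma>0$ is a sufficiently small constant that depends on the distribution but not on $\Lambda$. Let $q$ be the least integer with $2^{q-1}\ge\eta^{-4d-1}$.

For each $l$ with $\lambda_l<\Lambda$ choose $n\in[2^l,2^{l+1})$ and $h\in\mathcal H_n$ with $1\le\lambda(n,h)<\Lambda$. Discard the indices $l<q$ and keep every $q$-th of the others. The resulting pairs $(n_k,h_k)$ satisfy

$$n_k\ge\eta^{-4},\qquad1\le n_kh_k^d<\Lambda,\qquad n_{k+1}\ge\eta^{-3}n_k,\qquad h_{k+1}\le\eta^4h_k<1.\tag{3.8}$$

Let $T=\lceil\eta^{-4}\rceil$ and $R=\lceil\eta^{-2}\rceil$. It suffices to show that there are at most $RT$ pairs. Suppose there are more. We shall find $j<k$ such that $h_j$ is markedly better than $h_k$ at sample size $n_k$.

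*Step 1: choice of a range of scales.* For $i=0,\dots,R$ let $\mathcal F_i$ be the partition into dyadic cubes of side $\ell_i\in[h_{iT+1}/\eta,2h_{iT+1}/\eta)$. Translate all these partitions by one vector, uniformly distributed on $[0,\ell_0]^d$.

Let $g_i$ be the conditional expectation of $m$ given $\mathcal F_i$. Let $\beta_i$ be the measure of the set of $x$ for which $B(x,h_{iT+1})$ is not contained in a cell of $\mathcal F_i$. The mean of $\beta_i$ over the translation is at most $2d\eta$. The partitions are nested, so $\sum_{i<R}\|g_{i+1}-g_i\|_2^2\le L^2$. Averaging over $i$ and the translation, we find a translation and an $i<R$ with

$$\|g_{i+1}-g_i\|_1+\beta_i\le(L+2d)\eta.$$

Put $g=g_{i+1}$ and $w=h_{(i+1)T}/8$. By (3.8) the cells of $\mathcal F_{i+1}$ have diameter at most $16\sqrt d\,\eta^3w\le\eta w$. By Lemma 3.3, at least half of the indices $k\in\{iT+1,\dots,(i+1)T\}$ satisfy $\|\rho_{h_k,w}\|_1\le c\eta$. Call them *regular*. For regular $k$ and every $n$, Lemma 3.4 gives

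$$\Big|\Delta_n(h_k)-\|m-g\|_2^2-\mathbf E\|m_n^{(h_k)}-g\|_2^2\Big|\le c\eta,\qquad\|M_{h_k}-g\|_1\le c\eta.\tag{3.9}$$

*Step 2: choice of $j$ and $k$.* Let $j$ be the first regular index. For $k>j$, call $x$ *light* if $n_k\mu(B(x,h_j))\le\eta$, and *heavy* if $n_kp_{h_j}(x)\ge1/\eta$. A point that is neither belongs to one of the sets

$$\{x:\mu(B(x,h_j))>p_{h_j}(x)/\eta\},\qquad\{x:\eta^2<n_kp_{h_j}(x)<1/\eta\}.$$

The first has measure at most $c\eta$, by Lemma A.1 and Markov's inequality. The sets of the second kind are disjoint for different $k$, by (3.8). There are at least $T/2-1$ regular indices $k>j$. So we can fix one for which the points that are neither light nor heavy have measure at most $c\eta$.

*Step 3: comparison.* Put $n=n_k$ and $e_\nu(x)=\mathbf E|m_n^{(h_\nu)}(x)-g(x)|^2$ for $\nu=j,k$.

At a light point both estimates vanish with probability at least $1-\eta$, so $e_j\le e_k+4L^2\eta$. At a heavy point, (3.1) gives

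$$e_j\le32L^2\eta+4L|M_{h_j}-g|.$$

Every $x\in G$ is heavy, because $np_{h_j}(x)\ge nh_j^d/C_1\ge\eta^{-4}/C_1\ge1/\eta$. By (3.7), $e_k\ge1/(C_1\Lambda)$ on $G$. Integrating these bounds and using (3.9), we obtain

$$\Delta_n(h_k)-\Delta_n(h_j)\ge\frac{\mu(G)}{C_1\Lambda}-c\eta=\Big(\frac{\mu(G)}{C_1\gamma}-c\Big)\eta>\eta\ge n^{-1/4}$$

for small $\gamma$. But $h_j\in\mathcal Q_n$ by (1.2), so this contradicts $h_k\in\mathcal H_n$.

b) Let $\|m\|_2>0$. There is a set of positive measure on which $|m(x)|\ge1/C$ and $C(x)\le C$. If $\lambda(n,h)<1$ and $n$ is large, the estimate vanishes at each point of this set with probability at least $(1-C/n)^n$. Thus $\Delta_n(h)$ is bounded away from zero, and Lemma 3.2b) shows that $\lambda_l'=0$ for large $l$.

Now let $\|m\|_2=0$ and fix $h_0\in\mathcal Q_2$. Then

$$\mathbf E|m_n^{(h_0)}(x)|^2\le\min\{L^2n\mu(B(x,h_0)),\ 16L^2/(np_{h_0}(x))\}.$$

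Summing two geometric series and applying Lemma A.1, we get

$$\sum_l\max_{2^l\le n<2^{l+1}}\Delta_n(h_0)\le c\int\Big(\frac{\mu(B(x,h_0))}{p_{h_0}(x)}\Big)^{1/2}\mu(dx)<\infty.$$

If $h\in\mathcal H_n$ and $\lambda(n,h)<1$, then (3.7) gives $\mu(G)\lambda(n,h)/C_1\le\Delta_n(h_0)+n^{-1/4}$. Hence $\sum_l\lambda_l'<\infty$. □

PROOF OF THEOREM 2.1. Fix a point $x$ that satisfies (3.6) and Lemma 3.2c), and for which $m(x)=0$ in case $\|m\|_2=0$. By Lemma 3.2a) it suffices to show that

$$\sup_{h\in\mathcal H_n}|m_n^{(h)}(x)-m(x)|\to0\quad\text{a.s.}$$

Let $N=2^l\le n<2N$.

First consider $h\in\mathcal H_n$ with $\lambda(n,h)<1$. By Lemma 3.5b) we may assume $m(x)=0$. The window lies in $B(x,(\lambda_l'/N)^{1/d})$. This ball contains one of $X_1,\dots,X_{2N}$ with probability at most $2C(x)\lambda'_l$. These probabilities are summable, so a.s. all such estimates equal $0=m(x)$ for large $l$.

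Every other $h\in\mathcal H_n$ satisfies $p_h(x)\ge q_0:=\lambda_l/(2NC(x))$. Fix $0<t<1/2$ and put

$$q_i=(1+t)^iq_0,\qquad J_i=\{h:q_i\le p_h(x)<q_{i+1}\}\qquad(i\ge0).$$

For nonempty $J_i$ let $u_i=\inf_{h\in J_i}K_h(x-X)$ and $v_i=\sup_{h\in J_i}K_h(x-X)$. By monotonicity in $h$, the means of both lie in $[q_i,q_{i+1}]$. Put $Y'=(Y+L)/(2L)\in[0,1]$.

Apply Lemma A.4b) to the sample copies of $u_i$, $v_i$, $Y'u_i$ and $Y'v_i$. Outside an event of probability at most $8\exp(-t^2Nq_i/9)$, their four sample means are within $tq_i$ of their expectations for all $n\in[N,2N]$. In that case, for every $h\in J_i$, the sample means of $K_h(x-X)$ and $Y'K_h(x-X)$ are within $2tp_h(x)$ of their expectations. Taking the ratio gives

$$|m_n^{(h)}(x)-M_h(x)|\le8Lt.$$

For large $l$ we have $Nq_0\ge1$, hence $Nq_i\ge Nq_0+it$. The union over $i$ of the exceptional events then has probability at most

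$$\frac{8}{1-e^{-t^3/9}}\exp\Big(-\frac{t^2\lambda_l}{18C(x)}\Big).$$

This is summable in $l$ by Lemma 3.5a). The Borel–Cantelli lemma and Lemma 3.2c) complete the proof, since $t$ is arbitrary. □

## 4. Proof of Theorem 2.2

a) By Lemmas 3.2a) and 3.5b), a.s. $nH_n^d\ge\lambda_l$ for $2^l\le n<2^{l+1}$ and all large $l$. Now apply Lemma 3.5a).

b) Here $np_h(x)\ge\lambda(n,h)/C$ on $[0,1]^d$. Write

$$\Delta_n(h)-\Delta_\infty(h)=\mathbf E\|m_n^{(h)}-M_h\|_2^2+2\int(\mathbf Em_n^{(h)}-M_h)(M_h-m)\,d\mu.$$

By (3.1), for all $n$ and $h$,

$$|\Delta_n(h)-\Delta_\infty(h)|\le C_2/\lambda(n,h).\tag{4.1}$$

Let $n$ be large and $h\in\mathcal H_n$, so that $\lambda(n,h)\ge1$. The first term of the decomposition is at least $\mu(G)/(C_1\lambda(n,h))$ by (3.7). The second is $o(1)/\lambda(n,h)$, uniformly in $h\in\mathcal H_n$, by (3.1) and Lemma 3.2c). After enlarging $C_2$ we therefore have

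$$\Delta_n(h)-\Delta_\infty(h)\ge\frac1{C_2\lambda(n,h)}.\tag{4.2}$$

For large $l$ choose $n_l\in[2^l,2^{l+1})$ and $h_l\in\mathcal H_{n_l}$ with $\lambda(n_l,h_l)\le2\lambda_l$. Fix an integer $q$ with $2^{q-1}\ge2C_2^2$. By (1.2), (4.1) and (4.2),

$$\Delta_{n_{l+q}}(h_{l+q})\le\Delta_{n_{l+q}}(h_l)+2^{-l/4}\le\Delta_{n_l}(h_l)-\frac1{4C_2\lambda_l}+2^{-l/4}.$$

Summation over $l$ gives $\sum_l1/\lambda_l<\infty$, and we conclude as in a).

c) Let $A$ be a large constant depending on $d$ and $K$, and put $\delta_j=2A^{2d+1}/t_j$. After omitting finitely many $j$, we can choose disjoint intervals $J_j\subset[0,1]$ of lengths $\delta_j$.

Choose $\ell_j>0$ recursively so that $\delta_j/\ell_j\in\mathbb N$ and $\ell_{j+1}\le\delta_j\delta_{j+1}\ell_j/A^2$. Take them so small that

$$n_j=\lceil A^{d+1}/(\delta_j\ell_j^d)\rceil>\max\{N_j,\ 2n_{j-1},\ (4/\delta_j)^4\}.$$

With $x^{(1)}$ the first coordinate of $x$, let

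$$\phi_j(x)=I_{J_j}(x^{(1)})\sin\frac{2\pi(x^{(1)}-\inf J_j)}{\ell_j},\qquad m=\sum_j\phi_j.$$

Let $X$ be uniform on $[0,1]^d$ and let $Y-m(X)$ be an independent symmetric sign. Put $u_j=\sum_{i\le j}\phi_i$ and $v_j=m-u_j$.

For $h\le1$ we have $p_h\ge h^d/c$ on the cube, so (4.1) holds with a constant $c$. Since $K$ is of bounded variation, $M_h$ is Lipschitz on the cube with constant $c/h$.

The function $\phi_i$ has mean zero over each period, so $|\int M_h\phi_i\,d\mu|\le c\delta_i\ell_i/h$. Also $\sum_{i\ge j}\delta_i\ell_i\le2\delta_j\ell_j$. Integrating $(M_h-m)^2$ over the sets $\{x^{(1)}\in J_i\}$ with $i\ge j$, we get

$$\Delta_\infty(h)\ge\|v_j\|_2^2+\delta_j/2-c\delta_j/A\qquad(A\ell_j\le h\le1).$$

Now take $h=\ell_j/A$, and let $P$ be as in the proof of Lemma 3.4. As a function of $x^{(1)}$, $v_j$ has a primitive bounded by $\ell_{j+1}$. Integration by parts therefore gives $|Pv_j|\le c\ell_{j+1}/h\le c\delta_j/A$. The total variation of $u_j$ in $x^{(1)}$ is at most $8\delta_j/\ell_j$, so $\|Pu_j-u_j\|_1\le16\delta_j/A$. Thus $\|M_h-u_j\|_1\le c\delta_j/A$, and

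$$\Delta_\infty(\ell_j/A)\le\|v_j\|_2^2+c\delta_j/A.$$

By (4.1), $|\Delta_{n_j}-\Delta_\infty|\le c\delta_j/A$ on $[\ell_j/A,1]$. For large $A$ it follows that

$$\Delta_{n_j}(h)-\Delta_{n_j}(\ell_j/A)\ge\delta_j/4>n_j^{-1/4}\qquad(A\ell_j\le h\le1).$$

Clearly $\mathcal E(h)>0$ for all $h$. Lemma 3.2a) and d) now show that a.s. $H_{n_j}<A\ell_j$ for large $j$. Finally, $n_j(A\ell_j)^d\le t_j$. □

## 5. Proof of Theorem 2.3

The design has three parts. On a compact set $V\subset[0,1]$ of mass $1/20$ we put $m=1$. On a compact set $W\subset[2,3]$ of mass $1/2$ we put $m=0$. The remaining mass lies on pairs of atoms, which rule out large bandwidths.

On $W$ an empty window gives the correct value, whereas a window with one observation gives an error of one. Cross-validation will avoid such windows on $W$ at the price of emptying the windows on a small, moving part of $V$.

We have $L=2$. Only bandwidths $h\le1/8$ will matter, and for these the three parts do not interact.

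*The atoms.* For $b\ge1$ give mass $\pi_b=(9/40)2^{-b}$ to each of the points $x_b=4+2^{-b}$ and $x_b+\delta_b$. The decreasing sequence $0<\delta_b\le2^{-b-5}$ is chosen below. Put $m(x_b)=0$ and $m(x_b+\delta_b)=\alpha_b$, where

$$\alpha_1=1,\qquad T_b=\Big\lceil\frac{16}{\pi_b\kappa^2\alpha_b^2}\Big\rceil,\qquad\theta_b=\frac\gamma{T_b},\qquad\alpha_{b+1}=\theta_b.$$

Here $\gamma>0$ is a small constant depending on $K$. Then $\alpha_b\downarrow0$ and $\sum_b\theta_b<\infty$. In particular $m$ extends continuously to $\mathbb R$.

If $2\delta_b\le h\le2^{-b-2}$, the window at $x_b$ contains exactly the $b$-th pair, and $M_h(x_b)\ge\kappa\alpha_b/2$. By (3.1), $\Delta_n(h)\ge\pi_b\kappa^2\alpha_b^2/8-64/n$. The first $b$ of these ranges of $h$ cover $[2\delta_b,1/8]$.

If $h<\delta_b$, then $M_h=m$ on the first $b$ pairs and $|M_h-m|\le\theta_b$ on the others. By (3.1) the atoms then contribute at most $2\theta_b^2+4\sum_i\min\{16\pi_i,64/n\}$ to $\Delta_n(h)$.

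Hence there is $N_b\ge\theta_b^{-4}$, not depending on the sequence $(\delta_i)$, such that for $n\ge N_b$

$$\Delta_n(h)\ge1/T_b\qquad(2\delta_b\le h\le1/8),\tag{5.1}$$

and such that for $n\ge N_b$ and $h<\delta_b$ the atoms contribute at most $3\theta_b$.

*The sets $V$ and $W$.* We use a Cantor construction. At each moment there are finitely many disjoint compact intervals, called cells, each with an assigned mass. We start with the $V$-cell $[0,1]$ of mass $1/20$ and the $W$-cell $[2,3]$ of mass $1/2$.

To *split* a cell is to replace it by finitely many disjoint subintervals which share its mass. To *shrink* it is to replace it by one subinterval of the same mass. The *gap* is the least distance between two current cells.

Round $b$, with $T=T_b$ and $\theta=\theta_b$, has four steps.

1. Split every cell into $T$ cells of equal mass and give them the colors $1,\dots,T$. Subcells keep their color during this round.

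2. Choose $n_1\ge N_b$, larger than all earlier sample sizes and so large that each cell has mass at least $1/(\theta n_1)$. Choose $n_{k+1}\ge2n_k/\theta^2$ for $k<T$. Split every $W$-cell of color $k$ into cells with masses in $[1/(2n_k),1/n_k]$.

3. Choose $\delta_b$ so that $2\delta_b$ is less than the gap, and put $h_0=\delta_b$.

4. For $k=1,\dots,T$ in turn:
   - split every $V$-cell of color $k$ into cells with masses in $[\theta/(2n_k),\theta/n_k]$;
   - choose $r_k>0$ less than both $h_{k-1}$ and the gap;
   - shrink every $W$-cell of color $k$ to length less than $r_k$, and split it into cells of mass at most $\theta/n_T$;
   - choose $h_k>0$ less than both $r_k$ and the gap;
   - shrink all $V$-cells to length at most $h_k/2$.

The cell lengths tend to zero as $b\to\infty$. In the limit we obtain $V$, $W$ and a measure that gives every cell its assigned mass.

*The risk at sample size $n=n_k$ of round $b$.* A window of radius $h_k$ centered in $V\cup W$ meets only one of the cells present after the $k$-th pass of step 4.

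At that moment all $W$-cells have mass at most $\theta/n$, so $W$ contributes at most $\theta$ to $\Delta_n(h_k)$. The $V$-cells of colors other than $k$ have mass at least $1/(\theta n)$ and length at most $h_k/2$. By (3.1) they contribute at most $64\theta/\kappa$. The $V$-cells of color $k$ have total mass $1/(20T)$, and the squared error on them is at most one. Adding the atoms, we find

$$\Delta_n(h_k)\le\frac1{20T}+c\theta.\tag{5.2}$$

Now let $r_k<h\le2\delta_b$, and let $x\in W$ have color $k$. The observations with positive weight at $x$ are exactly those in the cell from step 2 that contains $x$. This cell has mass $p\in[1/(2n),1/n]$. It holds exactly one observation with probability $np(1-p)^{n-1}\ge1/(2e)>1/6$, and then the squared error is one. Therefore

$$\Delta_n(h)\ge\frac1{12T}\qquad(r_k<h\le2\delta_b).\tag{5.3}$$

Recall that $n^{-1/4}\le\theta=\gamma/T$. For small $\gamma$, (5.1)–(5.3) show that $\mathcal H_{n_k}$ does not meet $(r_k,1/8]$. Because of the atoms, $\mathcal E(h)>0$ for every $h$. By Lemma 3.2a) and d), a.s.

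$$H_{n_k}\le r_k\quad\text{for all }k\text{ in all sufficiently late rounds.}$$

*Divergence.* Fix $x\in V$ and let $k$ be its color in round $b$. By the choice of $r_k$, $\mu(B(x,r_k))\le\theta_b/n_k$. So this ball contains one of the first $n_k$ observations with probability at most $\theta_b$. Since $\sum_b\theta_b<\infty$, we have a.s. $m_{n_k}^{(H_{n_k})}(x)=0$ in all sufficiently late rounds.

Apart from (1.2), the argument uses only that $h_k\in\mathcal Q_{n_k}$ in every round. It therefore also applies when $\mathcal Q_n$ consists of $1$ and of all $h_k$, from all rounds, with $n_k\le n$. □

## Appendix

### A. Known results used in the proofs

Lemmas A.1–A.3 hold for every probability measure $\mu$ on $\mathbb R^d$.

**LEMMA A.1.** (cf. Devroye and Wagner (1980)) *For $h>0$ and measurable $f\ge0$,*

$$\int\frac{\int_{B(x,4h)}f\,d\mu}{\mu(B(x,h/2))}\,\mu(dx)\le c\int f\,d\mu.$$

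This follows from Fubini's theorem, because a ball of radius $4h$ is the union of at most $c$ sets of diameter at most $h/2$.

**LEMMA A.2.** (Kohler *et al.* (2003), proof of Theorem 2.2) *For all $n\ge2$ and $h>0$,*

$$\mathbf ECV_n(h)=\Delta_{n-1}(h)+\mathbf E\sigma^2(X),\qquad|\Delta_n(h)-\Delta_{n-1}(h)|\le8L^2/n.$$

*Changing one observation changes $CV_n(h)$ by at most $c/n$.*

**LEMMA A.3.** (Greblicki *et al.* (1984)) *As $h\to0$, $M_h(x)\to m(x)$ for $\mu$-almost all $x$.*

**LEMMA A.4.** a) (McDiarmid (1989)) *Let $F$ be a function of $n$ independent random variables which changes by at most $b$ when one of them is changed. Then for $t>0$*

$$\mathbf P\{|F-\mathbf EF|\ge t\}\le2e^{-2t^2/(nb^2)}.$$

b) (Maximal form of Bernstein's inequality; see Freedman (1975)) *If $Z_1,\dots,Z_N$ are independent with values in $[0,1]$ and $\sum_i\mathbf EZ_i\le v$, then for $t>0$*

$$\mathbf P\Big\{\max_{n\le N}\Big|\sum_{i=1}^n(Z_i-\mathbf EZ_i)\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2(v+t/3)}\Big).$$
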